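# Sharp limits for annealed proposals

Claude

*Autonomous unpublished manuscript*

### What an exact bias can gain on product targets

**Abstract** The annealed MALA of Boisvert-Beaudry and Bédard linearizes an informed proposal whose bias, a power of the target density $\pi$, interpolates between local and global balance. We determine what could be gained by sampling this proposal exactly and by changing the bias. We consider all reversible samplers whose proposal density depends on the candidate $y$ only through $\pi(y)$ and $\|y-x\|$, with arbitrary dependence on the current state $x$ and the dimension $d$. The target has i.i.d. non-normal components satisfying smoothness, moment and non-flatness conditions, and the chain is stationary. We show that these samplers have no intermediate regime as $d\to\infty$. With a normal blinded kernel of variance $\sigma^2$, the best acceptance rate tends to zero exactly when $d^{-1/3}\ll\sigma^2\ll d^{1/2}$, and a corresponding gap in jump lengths holds for the whole class. Among moves shorter than a fixed fraction of the distance between independent draws, the optimal expected squared jumping distance is asymptotic to an explicit multiple of $d^{2/3}$, and a power bias attains it. For log-concave components, this optimum exceeds the efficiency of a tuned annealed MALA by a factor of at most $(5/3)^{1/3}\approx1.186$. The constant is sharp, and no constant suffices without log-concavity. The same ceiling applies to multiple-try Metropolis with density-based weights and subexponentially many independent isotropic candidates.

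**Keywords** Informed proposal distribution · Local and global balance · Metropolis-adjusted Langevin algorithm · Multiple-try Metropolis · Optimal scaling

**Mathematics Subject Classification (2020)** 60J22 · 65C05 · 60F05

## 1 Introduction

The performance of a Markov chain Monte Carlo method in high dimension depends on how much its proposal knows about the target density $\pi$ on $\mathbb R^d$. From the state $x$, the Metropolis–Hastings (MH) sampler draws a candidate $y$ with density $q(x,y)$ and moves there with probability
$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\}.$$
Write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I_d)$ density. On regular product targets, the blinded proposal $\phi_\sigma(y-x)$ needs $\sigma^2$ of order $d^{-1}$ (Roberts et al., 1997). The Metropolis-adjusted Langevin algorithm (MALA) allows order $d^{-1/3}$ (Roberts and Rosenthal, 1998), so its expected squared jumping distance (ESJD) is of order $d^{2/3}$.

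Zanella (2020) builds informed proposals by multiplying a blinded kernel by a function of $\pi(y)/\pi(x)$. The square root makes the proposal reversible as $\sigma\downarrow0$ (local balance), and the identity does so as $\sigma\uparrow\infty$ (global balance). Boisvert-Beaudry and Bédard (2022) join these two cases through
$$q_{\gamma,\sigma}(x,y)=\frac{\pi(y)^{\gamma/2}\phi_\sigma(y-x)}{\mathcal Z(x)},\qquad \mathcal Z=\pi^{\gamma/2}*\phi_\sigma, \tag{1}$$
which we call the *exact annealed proposal*. Linearizing $\log\pi$ in (1) gives their *annealed MALA*, with proposal
$$\mathcal N\Big(x+\frac{\gamma\sigma^2}{2}\nabla\log\pi(x),\ \sigma^2I_d\Big). \tag{2}$$
This construction makes two concessions: the bias is restricted to a power, and the power is then approximated. Its authors also leave open whether a bias can remove the need for corrections when $0<\sigma<\infty$. We measure what these concessions cost.

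Related results concern particular biases or other classes of samplers. The asymptotic optimality theory of Zanella (2020) is set in discrete spaces. Gagnon et al. (2023) obtain diffusion limits for (1) with $\gamma\in\{1,2\}$ on the standard normal target, and Caprio et al. (2025) study spectral gaps in that setting. Both papers view (1) as the limit of multiple-try Metropolis when the number $N$ of candidates grows; see also Glatt-Holtz et al. (2026). Vogrinc et al. (2023) optimize the ESJD over coordinatewise, linearized, locally-balanced proposals with a fixed smooth balancing function.

The closest general impossibility result is that of Pozza and Zanella (2024). For normal random walk candidates and well-conditioned log-concave targets, they bound the spectral gap of any reversible multiproposal scheme by $\mathcal O\{(\log N+\log d)^2/d\}$. This bound becomes void as $N\to\infty$, so it does not constrain exact informed proposals.

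In §2 we define a class of samplers that allows arbitrary measurable biases of this kind, and we show that (1) is rejection-free only for normal targets. Our main results, for regular non-normal product targets, are in §3. We identify a range of scales at which every bias fails, find the optimal constant for local moves, and compare it with that of (2). We treat multiple-try Metropolis in §4. Proofs are in the appendices.

## 2 Pointwise informed samplers

### 2.1 Enlarging the class of biases

We call a $\pi$-reversible Markov kernel $P$ *pointwise informed*, and write $P\in\mathcal P_d$, if there is a Borel function $G\ge0$ such that
$$q(x,y)=G\big(x,\pi(y),\|y-x\|\big) \tag{3}$$
satisfies $\int q(x,y)\,dy\le1$ and $P(x,A\setminus\{x\})\le\int_Aq(x,y)\,dy$ for all $x$ and all Borel sets $A$.

The function $G$ need not be continuous, and it may depend in any way on $d$ and on the target. The class contains every MH sampler obtained by biasing an isotropic density by a function of $\pi(y)/\pi(x)$. It allows random step sizes, a position-dependent step size $\sigma(x)$, and a position-dependent exponent $\gamma(x)$ in (1). The annealed MALA (2) approximates a member of the class and will serve as our benchmark.

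Throughout, $X_0\sim\pi$ and $X_1\sim P(X_0,\cdot)$. We put $R(x,y)=\|y-x\|^2/d$ and define
$$\mathrm{ESJD}(P)=\mathbb E\|X_1-X_0\|^2,\qquad \mathrm{ESJD}_r(P)=\mathbb E\big[\|X_1-X_0\|^2\,\mathbb 1\{R(X_0,X_1)\le r\}\big].$$
The truncated version is needed because $\mathcal P_d$ contains independent sampling from $\pi$.

### 2.2 Looking for a perfect power bias

The first result needs neither product structure nor smoothness.

**Proposition 1** *Let $\pi$ be a positive probability density on $\mathbb R^d$, let $\gamma,\sigma>0$, and suppose that $\mathcal Z$ in (1) is finite everywhere. Then $q_{\gamma,\sigma}$ is $\pi$-reversible if, and only if, $1<\gamma<2$ and $\pi$ is a normal density with covariance $\tau^2I_d$, where*
$$\tau^2=\sigma^2\,\frac{\gamma(2-\gamma)}{4(\gamma-1)}.$$

*Proof* See Appendix A.

For an isotropic normal target, annealing therefore gives a rejection-free proposal at every scale, with $\gamma$ increasing from 1 to 2 as $\sigma$ increases. No other target admits such a proposal at any scale. In the next section, this one-dimensional obstruction to power biases yields a high-dimensional obstruction to all biases.

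## 3 The limits of annealing

Let $\pi(x)=\prod_{i=1}^df(x_i)$ with $f=e^l$. We assume the following from now on.

- **(A1)** The function $l$ is $C^\infty$, $l''$ is bounded, each derivative of $l$ has polynomial growth, and $f$ has moments of all orders.
- **(A2)** $\mathbb E_f|l'|^{-\kappa_0}<\infty$ for some $\kappa_0>0$.
- **(A3)** The density $f$ is not normal.

Condition (A1) is customary in optimal scaling. Condition (A2) excludes flat portions of $f$; it holds, for instance, if $l$ is analytic and $|l'|$ stays away from zero at infinity. Proposition 1 shows why (A3) is needed.

Let $v$ be the variance of $f$, and set
$$\mathcal I=\mathbb E_f[l'^2],\qquad \beta=\frac{\mathbb E_f[l''^2]}{\mathcal I},\qquad K^2=\frac1{16}\,\mathbb E_f\big[(l'''+l'l''+\beta l')^2\big]. \tag{4}$$
We shall see that $K>0$.

### 3.1 Choosing the exponent

The appropriate exponent is the one that preserves the mean log-density.

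**Proposition 2** *For each $\sigma>0$, there is a unique $\gamma=\gamma^*(\sigma)>0$ such that $\mathbb E\log\pi(Y)=\mathbb E\log\pi(X)$ when $X\sim\pi$ and $Y\sim q_{\gamma,\sigma}(X,\cdot)$. It does not depend on $d$, it tends to 2 as $\sigma\uparrow\infty$, and*
$$\gamma^*(\sigma)=1+\beta\sigma^2/4+\mathcal O(\sigma^4)\qquad\text{as }\sigma\downarrow0 .$$

*Proof* See §B.1.

### 3.2 Ruling out intermediate scales

Let $A_d(\sigma)$ be the supremum of the stationary acceptance rate $\mathbb E[\alpha(X,Y)]$ over all MH samplers with a proposal density of the form $g(x,\pi(y))\,\phi_\sigma(y-x)$.

**Theorem 3** *Assume (A1)–(A3) and put $\Lambda=d\min\{\sigma^6,\sigma^{-4}\}$. For each integer $m\ge1$, there is a constant $C=C(f,m)$ such that, for all $d$ and $\sigma$,*
$$\tfrac12e^{-C\Lambda}\le A_d(\sigma)\le C\Lambda^{-m}.$$
*The proposal (1) with $\gamma=\gamma^*(\sigma)$ satisfies the lower bound. In particular, $A_d(\sigma_d)\to0$ if, and only if, $d^{1/3}\sigma_d^2\to\infty$ and $d^{-1/2}\sigma_d^2\to0$.*

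*Proof* See §B.4.

Changing the isotropic blinded kernel does not close this window. To state this, we measure scale by the length of the moves themselves. Two independent draws from $\pi$ have $R=2v+\mathcal O_{\mathbb P}(d^{-1/2})$.

**Theorem 4** *Assume (A1)–(A3). For each integer $m\ge1$, there is a constant $C=C(f,m)$ such that, for all $d$, all $P\in\mathcal P_d$ and all $0<r_1\le r_2<2v$,*
$$\mathbb P\{r_1\le R(X_0,X_1)\le r_2\}\le \frac{C}{(d\,r_1^3)^m}+\frac{C}{\{d\,(2v-r_2)^2\}^m}.$$

*Proof* See §B.4.

Up to an event of small probability, a move with $R<2v$ thus has either $R=\mathcal O(d^{-1/3})$ or $2v-R=\mathcal O(d^{-1/2})$. Both orders occur: the first for the sampler in Theorem 5 below, and the second for independent sampling.

### 3.3 Maximizing the efficiency of local moves

Let $\Phi$ be the standard normal distribution function, and let
$$c_0=\max_{t>0}\,2t^{2/3}\Phi(-t/2)\approx0.62 .$$
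The maximizer $t_0$ corresponds to the familiar acceptance rate $2\Phi(-t_0/2)\approx0.574$.

**Theorem 5** *Assume (A1)–(A3) and fix $0<r<2v$. Then*
$$\lim_{d\to\infty}\ d^{-2/3}\sup_{P\in\mathcal P_d}\mathrm{ESJD}_r(P)=c_0K^{-2/3}.$$
*The limit is attained by the MH sampler with proposal (1), $\sigma^2=(t_0/K)^{2/3}d^{-1/3}$ and $\gamma=\gamma^*(\sigma)$.*

*Proof* See §B.5.

Restricting the bias to a power therefore costs nothing asymptotically. Within $\mathcal P_d$, there is also no first-order gain from making $\gamma$ or $\sigma$ random or position-dependent.

### 3.4 Comparing with the annealed MALA

It remains to measure the cost of linearization. The benchmark follows from a routine variant of the calculation of Roberts and Rosenthal (1998).

**Proposition 6** *Assume (A1)–(A3), and fix $\ell>0$ and $b\in\mathbb R$. The annealed MALA with $\sigma^2=\ell^2d^{-1/3}$ and $\gamma=1+b\sigma^2/4$ satisfies $d^{-2/3}\,\mathrm{ESJD}\to2\ell^2\Phi(-K_b\ell^3/2)$, where*
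$$K_b^2=K^2+\frac{\mathbb E_f[l'''^2]}{24}+\frac{\mathcal I\,(b-\beta)^2}{16}.$$

*Proof* See §B.5.

The best choice is $b=\beta$ and $\ell^3=t_0/K_\beta$; the usual MALA has $b=0$. Denote the resulting kernel by $P_d^{\rm aM}$.

**Theorem 7** *Assume (A1)–(A3) and fix $0<r<2v$. Then*
$$\mathrm{Gain}(f):=\lim_{d\to\infty}\frac{\sup_{P\in\mathcal P_d}\mathrm{ESJD}_r(P)}{\mathrm{ESJD}(P_d^{\rm aM})}=\Big(1+\frac{\mathbb E_f[l'''^2]}{24K^2}\Big)^{1/3}.$$

1. *If $f$ is log-concave, then $\mathrm{Gain}(f)\le(5/3)^{1/3}$.*
2. *For the strongly log-concave densities $f_n(x)\propto\exp\{-x^2/2+\cos(nx)/(2n^2)\}$, we have $\mathrm{Gain}(f_n)\to(5/3)^{1/3}$.*
3. *For the three-component normal mixtures $f_n(x)\propto e^{-x^2/2}\cosh^2(nx)$, we have $\mathrm{Gain}(f_n)\to\infty$.*

*Proof* See §B.6.

On these log-concave products, the best bias, sampled exactly and at no charge, improves the limiting local efficiency of the annealed MALA by less than 19%.

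## 4 Multiple-try Metropolis

Multiple-try Metropolis (Liu et al., 2000) approximates informed proposals without gradients. Its scaling for a fixed number of candidates was studied by Bédard et al. (2012).

Let $\mathcal M_{d,N}$ be the class of $\pi$-reversible kernels of the following form.

1. Given $x$, draw independent candidates $Y_1,\dots,Y_N$, each with a density that is isotropic about $x$. These densities may differ from one another and may depend on $x$.
2. Select one candidate, with probabilities that are Borel functions of $x$ and of the pairs $(\pi(Y_k),\|Y_k-x\|)$, $k\le N$.
3. Move to the selected candidate or stay at $x$, according to any rule.

**Theorem 8** *Assume (A1)–(A3). Then $\mathcal M_{d,N}\subset\mathcal P_d$ for every $N$. If $\log N_d=o(d)$, then*
$$\limsup_{d\to\infty}\ d^{-2/3}\sup_{P\in\mathcal M_{d,N_d}}\mathrm{ESJD}(P)\le c_0K^{-2/3}.$$
*If also $d^{-2/3}\log N_d\to\infty$, this bound is attained with normal candidates and weights $\pi(y)^{\gamma/2}$, where $\sigma$ and $\gamma$ are as in Theorem 5.*

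*Proof* See Appendix C.

No truncation is needed here. Taking the coordinates as test functions bounds the spectral gap by $\mathrm{ESJD}(P)/(2dv)$, which is $\mathcal O(d^{-1/3})$ for every subexponential $N$. On the targets and algorithms covered by both results, this improves on the bound of Pozza and Zanella (2024) once $\log N\gg d^{1/3}$. Their result allows more general selection rules and does not require a product target.

## 5 Discussion

For the targets considered here, the annealed power is an asymptotically optimal pointwise bias for local moves. Its linearization loses an explicit factor, which is at most $(5/3)^{1/3}$ under log-concavity. Between local moves and moves as long as an independent draw lies a range that no pointwise informed sampler can use in high dimension. This is compatible with the gains from intermediate exponents that Boisvert-Beaudry and Bédard (2022) observe in moderate dimension.

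Some restriction such as (3) is necessary. Under mild integrability conditions, the Schrödinger system $u\,(u*\phi_\sigma)=\pi$ has a positive solution (see Léonard, 2014), and the bias $u(y)$ then gives a reversible proposal. Our results show that, on these products, it cannot be imitated at intermediate scales using only the value $\pi(y)$. Proposals built from higher derivatives or higher-order integrators also lie outside $\mathcal P_d$, and they can improve on the exponent $1/3$ (Durmus et al., 2017; Dobson et al., 2026).

We have treated reversible chains in stationarity, and our constants depend on $f$. We make no claim about correlated targets, the transient phase, or moves with $R>2v$ by general members of $\mathcal P_d$.

## A Appendix: Proofs of Section 2

*Proof of Proposition 1.* Put $a=\gamma/2$.

($\Rightarrow$) Detailed balance gives $\pi^{1-a}=C\mathcal Z$ almost everywhere. The case $a=1$ is impossible, since $\mathcal Z$ would then be a constant probability density. Being a Gaussian convolution that is finite everywhere, $\mathcal Z$ is smooth, so we may take $\pi$ to be smooth.

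Let $S=\nabla\log\pi$ and $u=\pi^a$, and let $(X,Y)$ have the symmetric density $\pi(x)q_{\gamma,\sigma}(x,y)=Cu(x)u(y)\phi_\sigma(y-x)$. By Young's inequality,
$$\iint u(x)u(y)\phi_{2\sigma}(y-x)\,dx\,dy=\|u*\phi_{\sqrt2\sigma}\|_2^2\le\|u*\phi_{\sigma/\sqrt2}\|_2^2=1/C .$$
Hence $\mathbb E\|Y-X\|<\infty$. Differentiating $\pi^{1-a}=C\mathcal Z$ gives
$$\mathbb E[Y-X\mid X]=(1-a)\sigma^2S(X),$$
so $S(X)$ and $S(Y)$ are integrable. For almost every $x$, the gradient of $q_{\gamma,\sigma}(x,\cdot)$ is therefore integrable, and its integral vanishes. This reads
$$a\,\mathbb E[S(Y)\mid X]=\sigma^{-2}\,\mathbb E[Y-X\mid X]=(1-a)S(X).$$

Define $F(x)=(2a-1)x+\sigma^2a(1-a)S(x)$. The last two identities show that $\mathbb E[F(Y)-F(X)\mid X]=0$. By symmetry, each coordinate of $F$ satisfies
$$\mathbb E\big[\{F_i(Y)-F_i(X)\}\{\arctan F_i(Y)-\arctan F_i(X)\}\big]=-2\,\mathbb E\big[\{F_i(Y)-F_i(X)\}\arctan F_i(X)\big]=0 .$$
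Thus $F(Y)=F(X)$ almost surely. The joint density is positive, so $F$ is constant. It follows that $S$ is affine with slope $-(2a-1)/\{\sigma^2a(1-a)\}$. Integrability of $\pi$ forces $1/2<a<1$ and gives the stated variance.

($\Leftarrow$) Let $\mu$ be the mean of $\pi$ and let $\varrho=(1-a)/a$. The proposal is $\mathcal N(\mu+\varrho(x-\mu),(1-\varrho^2)\tau^2I_d)$, which is $\pi$-reversible. □

## B Appendix: Proofs of Section 3

Boldface now denotes vectors in $\mathbb R^d$, and $X\sim f$ is scalar. Positive constants $c,C$ may depend on $f$ and on fixed moment orders, but not on $d$, the scale, or the sampler.

The upper bounds rest on one observation. A reversible chain makes at least half of its moves in $\{T\ge0\}$, for any antisymmetric statistic $T(\mathbf x,\mathbf y)$. We take for $T$ the log acceptance ratio of the exact annealed proposal, up to a positive factor. Given $\mathbf x$, $\pi(\mathbf y)$ and $\|\mathbf y-\mathbf x\|$, its law is the same for every proposal (3), so a single conditional estimate covers the whole class.

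### B.1 A family joining the two balances

Since $l''$ is bounded, Jensen's inequality gives $f(x)\le C\int_{x-1}^{x+1}f$. Thus $f$ is bounded and decays faster than every power. In particular, $\mathbb E_f[l'g]=-\mathbb E_f[g']$ whenever $g$ and $g'$ have polynomial growth.

For $|s|\le1$, $a>0$ and $(1-s^2)/2\le\lambda\le2$, let $U$ have density
$$p(x,u)=\frac1{z(x)}\exp\Big[a\{l(x+su)-l(x)\}-\frac{\lambda u^2}2\Big], \tag{B.1}$$
and put $Y=x+sU$. We write $\mathbb E_x$ for expectation under (B.1), and $\mathbb E$ when $x$ is also averaged over $f$.

If $0<s<1$ and $\lambda=1-s^2$, then $Y$ follows the one-dimensional proposal (1) with $\gamma=2a$ and $\sigma^2=s^2/(1-s^2)$. The endpoints $s=0$ and $s=1$ represent the local and global limits.

**Lemma B.1** *Fix $0<a_0<a_1$. Uniformly in $s$, $\lambda$ and $a\in[a_0,a_1]$,*
$$c\le z(x)\le Cf(x)^{-a_1},\qquad \mathbb E_x|U|^j\le C_j(1+|x|)^j .$$

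*Proof.* The lower bound follows from Jensen's inequality on $[-1,1]$. Either $\lambda\ge1/4$ or $s^2\ge1/2$, and in both cases $\int f(x+su)^ae^{-\lambda u^2/2}du\le C$. This gives the upper bound on $z$.

If $\lambda\ge1/4$, then $p(x,u)\le C\exp\{C(1+x^2)-u^2/8\}$. This is at most $Ce^{-u^2/16}$ for $|u|\ge C'(1+|x|)$, which proves the moment bound. If $s^2\ge1/2$, note that $e^{-\lambda u^2/2}$ decreases in $|u|$. The moment is therefore at most its value at $\lambda=0$, namely $|s|^{-j}\int|y-x|^jf(y)^a\,dy/\int f^a$. □

For the rest of this subsection, $\lambda=1-s^2$. Call a function of $(s,a,x,u)$ *tame* if it is smooth and each of its partial derivatives, including that of order zero, is polynomially bounded in $(x,u)$, uniformly for $|s|\le1$ and $a$ in compact subsets of $(0,\infty)$. We use three facts.

- If $F$ is tame, so is $\mathbb E_xF$, and $\mathbb EF$ is smooth. Indeed, the decay of $f$ justifies differentiation under the integral, and $\partial\,\mathbb E_xF=\mathbb E_x\partial F+\mathrm{Cov}_x(F,\partial E)$, where $E$ is the exponent in (B.1). Lemma B.1 and induction give the claim.
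- If a tame $F$ vanishes at $s=s_0$, then $F/(s-s_0)$ is tame, by Taylor's formula.
- The density (B.1) is invariant under $(s,u)\mapsto(-s,-u)$, so the law of $Y$ is even in $s$.

At $s=0$, $U$ is standard normal and $\partial_s\mathbb E_xU=al'(x)$. For a tame function $g$ of $x$ alone, it follows that
$$\mathbb E_xg(Y)=g(x)+s^2\{al'(x)g'(x)+g''(x)/2\}+s^4\times(\text{tame}). \tag{B.2}$$
Define the tame functions
$$\xi=\frac{l(x+su)-l(x)}s,\qquad V=(\xi,u^2).$$

**Lemma B.2** *The smooth function $\Gamma(s,a)=s^{-2}\,\mathbb E[l(Y)-l(X)]$ has a unique zero $a=a(s)>0$ for each $|s|\le1$. The function $a(s)$ is smooth and even, with $a(0)=1/2$ and $a(1)=1$.*

*Proof.* We have $\partial_a\Gamma=\mathbb E\,\mathrm{Var}_X(\xi)>0$. Equation (B.2) gives $\Gamma(0,a)=(a-1/2)\mathcal I$. Also $\Gamma(\pm1,1)=0$, because $Y\sim f$ in that case.

Let $0<|s|<1$ and let $Z$ be standard normal. As $a\downarrow0$, $\mathbb El(Y)$ decreases to $\mathbb El(X+\sigma Z)$. This is less than $\mathbb El(X)$, by Gibbs' inequality applied to the translates of $f$. As $a\uparrow\infty$, $\mathbb El(Y)$ increases to $\sup l>\mathbb El(X)$. A zero therefore exists, and the implicit function theorem gives smoothness. Evenness follows from uniqueness. □

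Now take $a=a(s)$. For $s>0$, let $k_s(x,\cdot)$ be the density of $Y$. With $\psi_s=(1-2a)l-\log z$, we have
$$\rho:=\log\frac{f(y)k_s(y,x)}{f(x)k_s(x,y)}=\psi_s(y)-\psi_s(x),\qquad \psi_s'(x)=(1-a)l'(x)-a\,\mathbb E_xl'(Y).$$
The function $\psi_s'$ is tame, even in $s$, and zero at $s=0$ and $s=\pm1$. Hence $\psi_s'=s^2(1-s^2)h_s$, with $h_s$ tame and even in $s$. Consequently,
$$\rho=\varepsilon(s)\,\zeta,\qquad \varepsilon(s)=s^3(1-s^2),\qquad \zeta=u\int_0^1h_s(x+tsu)\,dt, \tag{B.3}$$
and $\zeta$ is tame.

We shall use the following identity. If $(X,Y)$ has a positive density $J$, $\rho=\log\{J(y,x)/J(x,y)\}$, and $F$ is antisymmetric and integrable, then exchanging $x$ and $y$ gives
$$\mathbb EF=-\mathbb E[F\tanh(\rho/2)]. \tag{B.4}$$
This is a form of the symmetry that links the mean and variance of log acceptance ratios; compare Vogrinc and Kendall (2021).

**Lemma B.3** *The following hold for $s\in[0,1]$.*

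1. *$\mathbb E\xi=0$ and $\mathbb E\zeta=-\varepsilon(s)D(s)$, where $D$ is continuous and strictly positive on $[0,1]$, and $D(0)=K^2/2$.*
2. *At $s=0$, $\mathbb E\zeta^2=K^2$ and $\mathbb E\,\mathrm{Cov}_X\{(\xi,U^2,\zeta)\}=\mathrm{diag}(\mathcal I,2,K^2)$.*
3. *The matrix $\Sigma(s)=\mathbb E\,\mathrm{Cov}_X(V)$ is uniformly positive definite, and*
$$\chi(s):=\Sigma(s)^{-1}\,\mathbb E\,\mathrm{Cov}_X(V,\zeta)=(\mathcal O(s^2),\mathcal O(s)).$$

*Proof.* Write $a(s)=1/2+a_2s^2+\mathcal O(s^4)$. By (B.2),
$$h_0=-\tfrac14(l'''+l'l''+8a_2l').$$
The definition of $a(s)$ gives $\mathbb E\xi=0$. Apply (B.4) to $\xi$, divide by $\varepsilon$, and let $s\downarrow0$, using $|\tanh t-t|\le|t|^3$. At $s=0$ we have $\xi=l'(x)u$ and $\zeta=h_0(x)u$, so $\mathbb E_f[l'h_0]=0$. Since $\mathbb E_f[l'(l'''+l'l'')]=-\mathbb E_f[l''^2]$, we obtain
$$8a_2=\beta. \tag{B.5}$$
Part 2 follows.

We next show that $h_s\not\equiv0$ for every $s\in[0,1]$.

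- If $0<s<1$ and $h_s\equiv0$, then $k_s$ is $f$-reversible. This contradicts Proposition 1 and (A3).
- If $h_0\equiv0$, then $f\cdot(l''+\beta)$ is constant. It tends to zero at infinity, so $l''=-\beta$, contradicting (A3).
- Integration by parts gives $as\,\mathbb E_xl'(Y)=(1-s^2)\mathbb E_xU$. Hence $h_1(x)=\tfrac12a'(1)l'(x)+x-\mathbb EX$. If this vanishes identically, then $l'$ is affine, again contradicting (A3).

For $0<s<1$, identity (B.4) gives $D=\mathbb E[\zeta\tanh(\varepsilon\zeta/2)]/\varepsilon>0$. Since $|D-\mathbb E\zeta^2/2|\le C\varepsilon^2$, the function $D$ extends continuously to both endpoints, with the positive values $\mathbb E\zeta^2/2$. This proves part 1, and also that $K>0$.

At $u=0$,
$$\partial_uV=(l'(x),0),\qquad \partial_u^2V=(sl''(x),2). \tag{B.6}$$
These vectors are linearly independent when $l'(x)\ne0$. Thus $\Sigma(s)$ is positive definite, uniformly so by compactness.

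Under $(s,u)\mapsto(-s,-u)$, both $\xi$ and $\zeta$ change sign. Their averaged covariances with $U^2$ are therefore odd in $s$, and so are $\mathcal O(s)$. Their averaged covariance with each other is even and vanishes at zero, and so is $\mathcal O(s^2)$. This proves part 3. □

*Proof of Proposition 2.* The proposal (1) factorizes over the coordinates. Thus $\gamma^*(\sigma)=2a(s)$ with $s^2=\sigma^2/(1+\sigma^2)$, and the claims follow from Lemma B.2 and (B.5). □

### B.2 Bounds on characteristic functions

A bias may concentrate on an arbitrarily thin range of density values, so we need a local limit theorem. The next lemma supplies the required Fourier estimates.

Fix $a_0=\frac12\min_sa(s)$ and $a_1=2\max_sa(s)$. Call $(a,\lambda)$ *admissible* if $a\in[a_0,a_1]$ and $\lambda\in[(1-s^2)/2,2]$. Let $\varphi_x(\omega)=\mathbb E_xe^{\mathrm i\omega\cdot V}$ under (B.1), and fix a compact interval $A$ of positive length on which $l'\neq0$.

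**Lemma B.4** *The following hold for all $s\in(0,1)$ and all admissible $(a,\lambda)$.*

1. *If $x\in A$, then $|\varphi_x(\omega)|\le\exp\{-c\min(\|\omega\|^2,1)\}$.*
2. *There are $\kappa>0$ and a Borel function $B\ge0$, both independent of $(s,a,\lambda)$, such that*
$$|\varphi_x(\omega)|\le s^{-1}B\big(x,(\omega_1/s,\omega_2/s^2)\big),\qquad \mathbb E\,B(X,w)\le C(1+\|w\|)^{-\kappa}.$$

*Proof.* For $x\in A$, Lemma B.1 gives $p(x,u)\ge c$ on $[-1,1]$. Let $e$ be a unit vector. By (B.6) and compactness in $(s,x,e)$, there is a subinterval of $[-1,1]$ of length at least $c$ on which $c\le|\partial_u(e\cdot V)|\le C$. The law of $e\cdot V$ therefore contains, with a fixed positive weight, a uniform distribution on an interval of fixed length. This proves part 1.

For part 2, let $w=(\omega_1/s,\omega_2/s^2)$. Set $B=1$ if $\|w\|<64$. Otherwise put
$$e=w/\|w\|,\qquad\theta=\|w\|^{-1/6}\le\tfrac12,\qquad\Psi(y)=e_1l(y)+e_2(y-x)^2.$$
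Then $|\Psi''|\le C$ and $|\varphi_x(\omega)|=|\int e^{\mathrm i\|w\|\Psi}k|$, where $k$ is the density of $Y$. By Lemma B.1,
$$k(y)\le Cs^{-1}f(x)^{-a_1}f(y)^{a_0},\qquad\int|k'|\le Cs^{-1}(1+|x|).$$

Split the integral using
$$1=\frac{\theta^4}{\Psi'^2+\theta^4}+\Psi'\,\frac{\Psi'}{\Psi'^2+\theta^4}.$$
The first term is at most $\theta^2+\mathbb 1\{|\Psi'|\le\theta\}$. After one integration by parts, the second contributes at most $\|w\|^{-1}(\theta^{-2}\int|k'|+C\theta^{-4})$. With the finite measure $\nu(dy)=f(y)^{a_0}dy$, we obtain
$$|\varphi_x(\omega)|\le Cs^{-1}f(x)^{-a_1}B_0(x,w),\qquad B_0=\theta^2+\nu\{|\Psi'|\le\theta\}. \tag{B.7}$$

We claim that $\mathbb EB_0(X,w)\le C\theta^{\kappa'}$ for some $\kappa'>0$. If $|e_2|\ge\theta^{1/2}$, then for each $y$ the condition $|\Psi'(y)|\le\theta$ confines $x$ to an interval of length at most $\theta^{1/2}$. This suffices because $f$ is bounded.

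If $|e_2|<\theta^{1/2}$, then $|e_1|\ge1/2$, and the condition implies that $|y-x|\ge\theta^{-1/4}$ or $|l'(y)|\le6\theta^{1/4}$. Markov's inequality handles the first event. For the second, Hölder's inequality and (A2) give
$$\nu\{|l'|\le t\}\le C\,\mathbb P\{|l'(X)|\le t\}^{a_0/2}\le Ct^{\kappa_0a_0/2}.$$
This proves the claim.

Finally, since $|\varphi_x|\le1$, we may raise the right side of (B.7) to the power $\tau=1/(4a_1)<1/2$. This gives the stated bound with $B=Cf(x)^{-1/4}B_0^\tau$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb EB\le C(\int f^{1/2})^{1/2}(\mathbb EB_0)^\tau$, as required. □

### B.3 Conditioning on what the bias can see

The next lemma uses exponential tilting and Fourier inversion, the classical route to conditional limit theorems (Holst, 1981; Janson, 2001). We give the proof because we need uniformity in the state, the scale and the conditioning value.

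Fix $s\in(0,1)$ and $\mathbf x$. Under $\mathbb P_{\mathbf x}$, let the $Y_i\sim k_s(x_i,\cdot)$ be independent, and put
$$\bar V=\frac1d\sum_iV_i,\qquad T_s=\sum_i\zeta_i=\frac1{\varepsilon(s)}\sum_i\{\psi_s(Y_i)-\psi_s(x_i)\}.$$
Knowing $\bar V$ is equivalent to knowing $\pi(\mathbf Y)$ and $\|\mathbf Y-\mathbf x\|$. For $0<\delta\le1$, let
$$W=\{t:\ |t_1|\le2\delta/s,\ \ |t_2-\mathbb EU^2|\le\delta\}.$$

We also need the *one-constraint case*, in which $V=\xi$ and all second coordinates are deleted. There $\chi=\mathcal O(s^2)$, and Lemma B.4 is applied with $\omega_2=0$. The statement and proof below cover both cases.

**Lemma B.5** *Fix an integer $m\ge1$. There are $\eta\in(0,1)$ and Borel sets $\mathcal G=\mathcal G_{d,\delta}$, with $\pi(\mathcal G^c)\le C(d\delta^2)^{-m}$ and $|d^{-1}\log\pi-\mathbb E_fl|\le\delta$ on $\mathcal G$, such that*
$$\Delta_d(s,\delta):=\sup_{\mathbf x\in\mathcal G}\ \operatorname*{ess\,sup}_{t\in W}\ \mathbb P_{\mathbf x}(T_s\ge0\mid\bar V=t)$$
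*has the following properties. The essential supremum refers to the law of $\bar V$.*

1. *If $d^{-1/2}\le\delta\le\eta\,\varepsilon(s)$, then $\Delta_d(s,\delta)\le C\{d\,\varepsilon(s)^2\}^{-m}$.*
2. *If $d^{1/6}s_d\to\ell\in(0,\infty)$, then $\limsup_d\Delta_d(s_d,d^{-4/9})\le\Phi(-K\ell^3/2)$.*

*Proof.* **Step 1: the set $\mathcal G$.** For $j\ge0$, let $N_j$ be the least integer exceeding $(j+2)/\kappa$. When $(j+1)N_j\le d$, fix $j+1$ disjoint blocks of $N_j$ indices. We impose four conditions on $\mathbf x$.

- **(G1)** $\sup_{s\in[0,1]}|d^{-1}\sum_iF(s,x_i)-\mathbb EF(s,X)|\le\delta$ for each $F$ in the following finite list: $l(x)$, $s^{-1}\mathbb E_x\zeta$, the entries of $\mathbb E_xV$, and the entries of the covariance matrix of $(V,\zeta)$ given $x$.
- **(G2)** $d^{-1}\sum_i(1+|x_i|)^j\le C_j$ for all $j$.
- **(G3)** At least $d\,\mathbb P(X\in A)/2$ of the $x_i$ lie in $A$.
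- **(G4)** $\int(1+\|w\|)^j\prod_{i\in\mathcal J}B(x_i,w)\,dw\le C_jd^m$ for every $j$ and each of its blocks $\mathcal J$.

The functions in (G1) are tame. The supremum of a centred average is at most its absolute value at $s=0$ plus the integral of the absolute value of its derivative in $s$. By the Marcinkiewicz–Zygmund inequality, this has $L^{2m}$ norm $\mathcal O(d^{-1/2})$. Hence (G1) fails with probability at most $C(d\delta^2)^{-m}$.

For $C_j$ large enough, the $j$th conditions in (G2) and (G4) fail with probability at most $2^{-j}d^{-m}$. For (G2) this follows from the same moment inequality. For (G4) it follows from Markov's inequality, independence and Lemma B.4. Condition (G3) fails with exponentially small probability. This proves the bound on $\pi(\mathcal G^c)$.

In both parts of the lemma we may assume that $d$ is large and that
$$d^{-1/2}\le\delta\le\eta s^2(1-s^2). \tag{B.8}$$
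Fix $\mathbf x\in\mathcal G$ and $t\in W$.

**Step 2: tilting.** Multiply the density of each coordinate by $e^{\vartheta\cdot V_i}$ and renormalize. This changes $(a,\lambda)$ to $(a(s)+\vartheta_1/s,\ 1-s^2-2\vartheta_2)$, which is admissible for $\|\vartheta\|\le cs(1-s^2)$. The functions $V$ and $\zeta$ are left unchanged. On this ball, Lemma B.1 and (G2) bound the average over $i$ of every fixed absolute moment of $(V_i,\zeta_i)$.

Let $\mu(\vartheta)$ be the tilted mean of $\bar V$. By (G1) and the bound on third moments, its Jacobian is $\Sigma(s)+\mathcal O(\delta+\|\vartheta\|)$. Moreover,
$$t-\mu(0)=(\mathcal O(\delta/s),\mathcal O(\delta)).$$
For $\eta$ small, (B.8) shows that $\vartheta\mapsto\vartheta+\Sigma^{-1}\{t-\mu(\vartheta)\}$ is a contraction of the ball of radius $2\|\Sigma^{-1}\{t-\mu(0)\}\|$ about zero. We thus obtain an admissible $\vartheta$ with
$$\mu(\vartheta)=t,\qquad\|\vartheta\|\le C\delta/s,\qquad\vartheta=\Sigma^{-1}\{t-\mu(0)\}+\mathcal O(\delta^2/s^2).$$

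Denote the tilted law by $\tilde{\mathbb P}$. Taylor's formula, (G1) and Lemma B.3 give
$$\begin{aligned}d^{-1}\tilde{\mathbb E}T_s&=\mathbb E\zeta+\mathcal O(s\delta)+\chi(s)\cdot\{t-\mu(0)\}+\mathcal O(\delta^2/s^2)\\&=-\varepsilon(s)D(s)+\mathcal O(s\delta+\delta^2/s^2).\end{aligned} \tag{B.9}$$
Put $\hat V=\sqrt d\,(\bar V-t)$ and $\hat T=(T_s-\tilde{\mathbb E}T_s)/\sqrt d$. Under $\tilde{\mathbb P}$, the covariance matrix of $(\hat V,\hat T)$ is
$$\mathbb E\,\mathrm{Cov}_X\{(V,\zeta)\}+\mathcal O(\delta/s). \tag{B.10}$$

**Step 3: Fourier bounds.** Fix $j$ and let $H_j(\omega)=\tilde{\mathbb E}[\hat T^je^{\mathrm i\omega\cdot\hat V}]$. Expand $\hat T^j$ and use independence. An index $i$ that occurs exactly once contributes at most $d^{-1}\|\omega\|$ times a polynomial in $|x_i|$, because its factor is centred. An index that occurs more than once contributes at most $d^{-1}$ times such a polynomial. Summing over the indices with (G2) gives
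$$|H_j(\omega)|\le C_j(1+\|\omega\|)^j\max_{|\mathcal E|\le j}\ \prod_{i\notin\mathcal E}|\varphi_{x_i}(\omega/\sqrt d)|.$$
By (G3) and part 1 of Lemma B.4,
$$|H_j(\omega)|\le C_j(1+\|\omega\|)^je^{-c\|\omega\|^2}\qquad\text{for }\|\omega\|\le\sqrt d. \tag{B.11}$$

Now let $\|\omega\|>\sqrt d$. Each set $\mathcal E$ misses one of the $j+1$ blocks. Apply part 2 of Lemma B.4 on that block, and part 1 to the remaining indices with $x_i\in A$. After summing over the blocks and changing variables, (G4) gives
$$\int_{\|\omega\|>\sqrt d}|H_j|\le C_je^{-cd}s^{-N_j}d^{\,m+1+j/2}. \tag{B.12}$$
This tends to zero uniformly, since $s\ge d^{-1/4}$ by (B.8).

**Step 4: conditional moments.** By Fourier inversion, the image of the signed measure $T_s^j\,d\tilde{\mathbb P}$ under $\bar V$ has a continuous density, for each fixed $j$ and all large $d$. The ratio $d\mathbb P_{\mathbf x}/d\tilde{\mathbb P}$ is a positive continuous function of $\bar V$. The quotient of the $j$th density by the zeroth therefore does not depend on the tilt, and it is a version of the $j$th conditional moment under $\mathbb P_{\mathbf x}$. We may evaluate it at each $t$ using the tilt chosen for that $t$. Thus, for almost every $t\in W$,
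$$\mathbb E_{\mathbf x}[\hat T^j\mid\bar V=t]=\frac{\int H_j(\omega)\,d\omega}{\int H_0(\omega)\,d\omega}. \tag{B.13}$$

By (B.10), the covariance matrix $\tilde\Sigma$ of $\hat V$ has eigenvalues in $[c,C]$ when $\eta$ is small. The bound on third moments gives $H_0(\omega)-e^{-\omega^\top\tilde\Sigma\omega/2}\to0$ for each $\omega$, uniformly in the other variables. Together with (B.11) and (B.12), this shows that the denominator in (B.13) is at least $c$ for large $d$. The numerator is at most $C_j$ in absolute value.

**Step 5: conclusion.** In part 1, the error in (B.9) is at most $C\eta\,\varepsilon(s)$. For $\eta$ small, we get $\tilde{\mathbb E}T_s\le-cd\,\varepsilon(s)$. Then $T_s\ge0$ implies $\hat T\ge c\sqrt d\,\varepsilon(s)$, and Markov's inequality with $j=2m$ proves the claim.

In part 2, take any sequence of points $\mathbf x\in\mathcal G$ and $t\in W$ at which (B.13) holds. The error in (B.9) is $\mathcal O(d^{-5/9})$, so $d^{-1/2}\tilde{\mathbb E}T_s\to-K^2\ell^3/2$. By Lyapunov's theorem, (B.10) and Lemma B.3, the pair $(\hat V,\hat T)$ converges under $\tilde{\mathbb P}$ to independent normal variables, the limit of $\hat T$ being $\mathcal N(0,K^2)$. All moments of $\hat T$ stay bounded, so
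$$H_j(\omega)\to\mathbb E[(KZ)^j]\,e^{-\omega^\top\Sigma(0)\omega/2}.$$
By (B.11)–(B.13) and the method of moments, the conditional law of $\hat T$ also converges to $\mathcal N(0,K^2)$. The conditional probability of $\{T_s\ge0\}$ therefore tends to $\Phi(-K\ell^3/2)$. □

### B.4 Absence of intermediate scales

For $P\in\mathcal P_d$, let
$$M(d\mathbf x,d\mathbf y)=\pi(d\mathbf x)P(\mathbf x,d\mathbf y)\,\mathbb 1\{\mathbf x\ne\mathbf y\}.$$
This measure is symmetric, its marginals are at most $\pi$, and it has a density bounded by $\pi(\mathbf x)q(\mathbf x,\mathbf y)$.

*Proof of Theorem 4.* The smooth function $s\mapsto s^2\mathbb EU^2$ goes from $0$ to $2v$ on $[0,1]$. For $0<r<2v$, there is thus an $s\in(0,1)$ with $s^2\mathbb EU^2=r$. It satisfies $r\le Cs^2$ and $2v-r\le C(1-s^2)$. By continuity, there is a rational $s\in(0,1)$ with
$$|r/s^2-\mathbb EU^2|<1/d,\qquad\varepsilon(s)>c\,r^{3/2}(2v-r). \tag{B.14}$$
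Let $\hat s(r)$ be the first such rational in a fixed enumeration. This is a Borel function with countably many values.

Since $R$ is symmetric, $T=T_{\hat s(R)}$ is antisymmetric on $\{0<R<2v\}$. Let $w\ge0$ be a bounded Borel function that vanishes outside $(0,2v)$, and let $d^{-1/2}\le\delta\le1$. The symmetry of $M$ gives
$$\int w(R)\,dM\le2\|w\|_\infty\,\pi(\mathcal G^c)+2\iint_{\mathcal G\times\mathcal G}w(R)\,\mathbb 1\{T\ge0\}\,\pi(\mathbf x)q(\mathbf x,\mathbf y)\,d\mathbf y\,d\mathbf x .$$

If $\mathbf x,\mathbf y\in\mathcal G$ and $s=\hat s(R)$, then $\bar V\in W$. For fixed $\mathbf x$ and $s$, condition (3) shows that
$$w(R)\,\mathbb 1\{\hat s(R)=s,\ \bar V\in W\}\,\frac{q(\mathbf x,\mathbf y)}{\prod_ik_s(x_i,y_i)}$$
is a function of $\bar V$. Condition on $\bar V$ under $\mathbb P_{\mathbf x}$, sum over $s$, and use $\int q(\mathbf x,\mathbf y)\,d\mathbf y\le1$. We obtain
$$\int w(R)\,dM\le C\|w\|_\infty(d\delta^2)^{-m}+2\sup_r\,w(r)\,\Delta_d(\hat s(r),\delta). \tag{B.15}$$

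Take $w=\mathbb 1_{[r_1,r_2]}$. On this interval, (B.14) gives $\varepsilon(\hat s(r))\ge\varepsilon_0:=c\min\{r_1^{3/2},2v-r_2\}$. Choose $\delta=\eta\varepsilon_0$. If $\delta<d^{-1/2}$, the theorem holds after enlarging $C$. Otherwise it follows from (B.15) and part 1 of Lemma B.5. □

*Proof of Theorem 3.* Take $s^2=\sigma^2/(1+\sigma^2)$. Then $d\,\varepsilon(s)^2=d\sigma^6/(1+\sigma^2)^5$ lies between $\Lambda/32$ and $\Lambda$.

Here $q(\mathbf x,\mathbf y)/\prod_ik_s(x_i,y_i)$ depends on $\mathbf y$ only through $\pi(\mathbf y)$. Repeat the preceding argument in the one-constraint case, with this fixed $s$, with $T=T_s$, and with no weight on $R$. It bounds the acceptance rate, which is the total mass of $M$, by $2\pi(\mathcal G^c)+2\Delta_d(s,\delta)$. The choice $\delta=\eta\,\varepsilon(s)$ proves the upper bound.

For the lower bound, use (1) with $\gamma=\gamma^*(\sigma)$. The acceptance rate is $\int\min(J,J^\top)$, where $J=\pi q_{\gamma,\sigma}$ and $J^\top(\mathbf x,\mathbf y)=J(\mathbf y,\mathbf x)$. By Lemma B.3,
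$$\mathrm{KL}(J\,\|\,J^\top)=-d\,\mathbb E\rho=d\,\varepsilon(s)^2D(s)\le C\Lambda.$$
The Bretagnolle–Huber inequality $\int\min(J,J^\top)\ge\frac12e^{-\mathrm{KL}(J\|J^\top)}$ (Tsybakov, 2009, Lemma 2.6) completes the proof. □

### B.5 Limiting efficiencies

We first record a standard calculation. Suppose that the one-dimensional log acceptance ratio $\rho$ and the increment of a product proposal with positive density satisfy, as $\sigma\downarrow0$,
$$\mathbb E\rho^2\sim\tilde K^2\sigma^6,\quad\mathbb E\rho^4=\mathcal O(\sigma^{12}),\quad\mathbb E(Y-X)^2\sim\sigma^2,\quad\mathbb E(Y-X)^4=\mathcal O(\sigma^4). \tag{B.16}$$
By (B.4), $\mathbb E\rho\sim-\tilde K^2\sigma^6/2$. With $\sigma^2=\ell^2d^{-1/3}$, Lyapunov's theorem gives $\sum_i\rho_i\Rightarrow\mathcal N(-\tilde K^2\ell^6/2,\tilde K^2\ell^6)$. The acceptance rate therefore tends to $2\Phi(-\tilde K\ell^3/2)$. Under the proposal, $d^{1/3}R\to\ell^2$ in $L^2$. Hence, for fixed $r>0$,
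$$\lim_d d^{-2/3}\,\mathrm{ESJD}=\lim_d d^{-2/3}\,\mathrm{ESJD}_r=2\ell^2\Phi(-\tilde K\ell^3/2). \tag{B.17}$$
The maximum over $\ell$ is $c_0\tilde K^{-2/3}$, attained at $\ell^3=t_0/\tilde K$.

*Proof of Theorem 5.* By (B.3) and Lemma B.3, the exact annealed proposal with $\gamma=\gamma^*(\sigma)$ satisfies (B.16) with $\tilde K=K$. This proves that the stated value is attained.

For the upper bound, write
$$d^{-2/3}\,\mathrm{ESJD}_r(P)=\int d^{1/3}R\ \mathbb 1\{R\le r\}\,dM$$
and fix $L>1$. The region $d^{1/3}R<1/L$ contributes at most $1/L$. Theorem 4 with $m=1$ gives $M\{td^{-1/3}\le R\le r\}\le C_rt^{-3}$. Integrating this tail shows that the region $d^{1/3}R>L$ contributes at most $C_rL^{-2}$.

For the remaining region, apply (B.15) with $\delta=d^{-4/9}$ and $w(r')=d^{1/3}r'\,\mathbb 1\{1/L\le d^{1/3}r'\le L\}$. The first term tends to zero. Along any subsequence on which $d^{1/3}r'_d\to\ell^2\in[1/L,L]$, condition (B.14) gives $d^{1/6}\hat s(r'_d)\to\ell$, because $\mathbb EU^2$ is positive, continuous in $s$, and equal to 1 at $s=0$. By compactness and part 2 of Lemma B.5, the second term has upper limit at most
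$$\sup_{\ell>0}\,2\ell^2\Phi(-K\ell^3/2)=c_0K^{-2/3}.$$
All these bounds are uniform in $P$. Letting $L\to\infty$ completes the proof. □

*Proof of Proposition 6.* Here $y=x+\sigma Z+\gamma\sigma^2l'(x)/2$ with $Z$ standard normal, and
$$\rho=l(y)-l(x)-\frac\gamma2(y-x)\{l'(x)+l'(y)\}-\frac{\gamma^2\sigma^2}8\{l'(y)^2-l'(x)^2\}.$$
With $\gamma=1+b\sigma^2/4$, Taylor's formula gives
$$\rho=-\sigma^3\Big\{\frac{l'''}{12}(Z^3-3Z)+\frac{l'''+l'l''+bl'}4\,Z\Big\}+\mathcal O(\sigma^4).$$
The derivatives are evaluated at $x$, and the constant in the remainder is polynomially bounded in $(x,Z)$.

The variables $Z^3-3Z$ and $Z$ are orthogonal, with variances 6 and 1. Also $l'''+l'l''+\beta l'$ is orthogonal to $l'$ in $L^2(f)$. Thus (B.16) holds with $\tilde K=K_b$, and (B.17) applies. □

### B.6 The cost of linearization

*Proof of Theorem 7.* Theorem 5 and Proposition 6 give $\mathrm{Gain}(f)=(K_\beta/K)^{2/3}$, which is the stated formula.

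Put $\Omega=-l''$, so that $\mathcal I=\mathbb E_f\Omega$. Integration by parts gives $\mathbb E_f[l'^2l''^2]=-\mathbb E_f[l''^3+2l'l''l''']$. Expanding (4) then yields
$$16K^2=\mathbb E_f[l'''^2]+\Big\{\mathbb E_f\Omega^3-\frac{(\mathbb E_f\Omega^2)^2}{\mathbb E_f\Omega}\Big\}. \tag{B.18}$$
If $f$ is log-concave, then $\Omega\ge0$, and the term in braces is nonnegative by the Cauchy–Schwarz inequality. Hence $\mathbb E_f[l'''^2]/(24K^2)\le2/3$, which proves part 1.

Both families of examples satisfy (A1) and (A3). They satisfy (A2) because $l$ is analytic and $|l'|\to\infty$.

In part 2, $\Omega=1+\frac12\cos nx$ lies in $[\frac12,\frac32]$, so the term in braces in (B.18) is bounded in $n$. Meanwhile $l'''=\frac n2\sin nx$, so $\mathbb E_f[l'''^2]\sim n^2/8$. The ratio $\mathbb E_f[l'''^2]/(24K^2)$ therefore tends to $2/3$.

In part 3, $l'=-x+2n\tanh nx$, and so
$$l'''=-4n^3\operatorname{sech}^2(nx)\tanh(nx),\qquad l'''+l'l''+l'=-2n^2x\operatorname{sech}^2(nx).$$
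Since $b=\beta$ minimizes $\mathbb E_f[(l'''+l'l''+bl')^2]$, we may bound $16K^2$ by the value at $b=1$. Substituting $t=nx$ gives
$$\frac{\mathbb E_f[l'''^2]}{16K^2}\ge4n^4\,\frac{\int e^{-t^2/(2n^2)}\operatorname{sech}^2t\,\tanh^2t\,dt}{\int e^{-t^2/(2n^2)}\,t^2\operatorname{sech}^2t\,dt}.$$
Both integrals have finite positive limits, so the right side tends to infinity. □

## C Appendix: Proofs of Section 4

*Proof of Theorem 8.* The density of the selected candidate at $\mathbf y$ is a sum over $k$. Its $k$th term is the density of $\mathbf Y_k$ at $\mathbf y$, multiplied by the probability of selecting $k$ given $\mathbf Y_k=\mathbf y$. By independence, each term has the form (3). Hence $\mathcal M_{d,N}\subset\mathcal P_d$.

*Upper bound.* By Theorem 5 with $r=v$, it suffices to show that moves with $R>v$ are negligible. Translate the target so that $\mathbb EX=0$, and let
$$\mathcal A=\{\mathbf x:\ 3v/4\le\|\mathbf x\|^2/d\le5v/4\}.$$
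Then $\pi(\mathcal A^c)=\mathcal O(d^{-4})$. If $\mathbf x,\mathbf y\in\mathcal A$ and $R>v$, we have
$$2\,\mathbf x\cdot(\mathbf y-\mathbf x)=\|\mathbf y\|^2-\|\mathbf x\|^2-dR\le-dR/2.$$
The cosine of the angle between $\mathbf x$ and $\mathbf y-\mathbf x$ is then at most $-1/5$.

The direction of each candidate is uniform on the sphere. A cap $\{\theta:\theta_1\ge t\}$ has probability at most $e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Therefore
$$M\{R>v\}\le Cd^{-4}+N_de^{-d/50}.$$
Since $\int\|\mathbf y-\mathbf x\|^4dM\le Cd^2$, the Cauchy–Schwarz inequality shows that these moves contribute $o(1)$ to the ESJD, uniformly over $\mathcal M_{d,N_d}$.

*Attainment.* Take $\sigma$ and $\gamma=2a$ as in Theorem 5, and let $J=\pi q_{\gamma,\sigma}$. For standard multiple-try Metropolis with $\mathcal N(\mathbf x,\sigma^2I_d)$ candidates and weights $\pi^a$, the density of $M$ is
$$\mathbb E\min\Big\{\frac{J(\mathbf x,\mathbf y)}{Q(\mathbf x,\mathbf y)},\frac{J(\mathbf y,\mathbf x)}{Q(\mathbf y,\mathbf x)}\Big\},\qquad Q(\mathbf x,\mathbf y)=\frac{\pi(\mathbf y)^a+\sum_{k=2}^N\pi(\mathbf x+\sigma\mathbf Z_k)^a}{N\mathcal Z(\mathbf x)}.$$
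The two copies of $Q$ use independent standard normal vectors $\mathbf Z_k$. Put $e(\mathbf x,\mathbf y)=\mathbb E[\{1-1/Q(\mathbf x,\mathbf y)\}^+]$. The density of $M$ is at least $\min(J,J^\top)(1-e-e^\top)$. Relative to the exact annealed sampler, the loss in $d^{-2/3}\,\mathrm{ESJD}$ is therefore at most $2\int d^{1/3}R\,e\,J$. Since $d^{1/3}R$ is bounded in $L^2(J)$, it remains to show that $Q\to1$ in probability when $(\mathbf x,\mathbf y)\sim J$.

Let $m_2(\mathbf x)=\mathbb E[\pi(\mathbf x+\sigma\mathbf Z)^{2a}]/\mathcal Z(\mathbf x)^2$. Given $\mathbf x$, the first summand of $Q$ has mean $m_2/N$. The remaining sum has mean $1-1/N$ and variance at most $m_2/N$. The bound $|l(x+\sigma z)-l(x)-\sigma zl'(x)|\le C\sigma^2z^2$ gives, for small $\sigma$,
$$\log m_2(\mathbf x)\le C\sigma^2\sum_i\{1+l'(x_i)^2\}.$$
The right side is $\mathcal O_{\mathbb P}(d^{2/3})$ under $\pi$. Hence $m_2/N_d\to0$ in probability, which completes the proof. □
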